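# Short-Read Clustering under Insertions and Deletions: Error Exponent and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unsupervised clustering of $n$ reads of $m=\Theta(n)$ uniformly random sequences of length $\beta\log n$, when the reads suffer random insertions, deletions and substitutions. We determine the error exponent of optimal clustering at every noise level, as a multi-letter formula. In the weak-signal limit we evaluate it in closed form, through the moment Lyapunov exponents of the stochastic heat equation. For approximate clustering, we show that each cluster size $k$ has an all-or-nothing threshold in $\beta$, and we find these thresholds up to constant factors. The constants are uniform in $k$ and in the noise level, provided that the insertion probability is bounded away from one. For the deletion channel with retention probability $p$, the threshold has order $p^{-3}\max\{1,(kp)^{-2}\}$. The gain from coverage is thus quadratic, whereas it is linear for memoryless noise.

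## I. Introduction

We consider the task of grouping noisy reads by their origin when the noise destroys synchronization. There are $m$ unknown random source sequences and $n$ reads. Each read is a uniformly chosen source sequence, passed through a channel that inserts, deletes and substitutes letters. A clusterer sees only the reads and must decide which of them share a source. We ask how long the sequences must be for this to be possible, exactly or approximately, and how fast the optimal error probability decays.

The motivation is DNA storage [2], where clustering is the first stage of practical decoders [3]. Chachamovitz and Weinberger [1] began the study of optimal clustering for sequences of length $\ell=\beta\log n$. They bounded the error exponent from both sides, for constant $m$ and a memoryless channel. They also posed three problems that separate this model from a storage system: $m$ as large as $\Theta(n)$, approximate clustering, and synchronization errors. We treat the three together.

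Earlier results on clustering under synchronization errors give sufficient conditions for specific algorithms, based on edit distance [3] or on block sums [4]. Wang and Hu [5] found the threshold for matching several shuffled views of the same objects, for Gaussian and product laws. For a known source and one read, Jeong and Pernice [6] proved that uniform inputs have a positive information rate at every deletion probability below one, and [7] obtained the cubic order of this rate at high deletion probability. The view of sequence alignment as a directed polymer goes back to Hwa and Lässig [8].

Our contributions, all for $m=\Theta(n)$, are as follows.

- For an arbitrary read channel, we find the optimal error probability up to a constant factor (Proposition 1). This gives the exact error exponent under insertions and deletions, in multi-letter form (Theorem 2).
- We evaluate this exponent in closed form in the weak-signal limit (Theorem 3). This is the main technical result.
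- We show that approximate clustering has a sharp threshold for each cluster size (Theorem 4), by adapting the method of [5].
- We determine these thresholds up to constant factors, for all cluster sizes and all noise levels with insertion probability bounded away from one (Theorem 5).

Section II formulates the problem and Section III states the results. Section IV proves Theorem 3, Section V concludes, and the appendices contain the other proofs.

## II. Problem Formulation

### A. Notation Conventions

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $\varphi_s$ is the centered Gaussian density of variance $s$. We fix an alphabet size $q\ge2$ and a number $\gamma_0<1$. Unless stated otherwise, the positive constants $c,C$ depend only on $(q,\gamma_0)$ and may change between occurrences. We write $f\asymp g$ if $cg\le f\le Cg$.

### B. System Model

The source sequences $X_1,\dots,X_m$ are independent and uniform on $[q]^\ell$. The indices $S_1,\dots,S_n$ are independent and uniform on $[m]$, and the read $Y_j$ is the output of an independent use of the channel on $X_{S_j}$. A *cluster* is a maximal set of reads with the same index, and $\Pi$ is the partition into clusters. Throughout,
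$$\ell=\lceil\beta\log n\rceil,\qquad n/m\to\alpha\in(0,\infty).$$

The channel has parameters $p,\theta\in(0,1]$ and $\gamma\in[0,\gamma_0]$, and we put $d=1-p$. It replaces the $t$th source letter, independently for each $t$, by a word of length $K_t$, where
$$\mathbb P[K_t=0]=d,\qquad \mathbb P[K_t=j]=p(1-\gamma)\gamma^{j-1}\quad(j\ge1).$$
The last letter of a nonempty word copies the source letter with probability $\theta$, and is uniform otherwise. All other letters are uniform. The read is the concatenation of the words.

The deletion channel is the case $\gamma=0$, $\theta=1$. The Davey–MacKay channel [15], with insertion, deletion and substitution probabilities $p_i,p_d,p_s$ (where $p_s<1-1/q$), is the case
$$\gamma=p_i,\qquad d=p_d,\qquad \theta=\frac{1-p_i-p_d}{(1-p_i)(1-p_d)}\Big(1-\frac{qp_s}{q-1}\Big).$$

Let $M_t=K_1+\dots+K_t$, and let $\mu=p/(1-\gamma)$ and $\sigma^2=p(d+\gamma)/(1-\gamma)^2$ be the mean and variance of $K_t$. Two parameters govern the results:
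$$\rho:=\frac{p^2\theta^2}{\mu}=p(1-\gamma)\theta^2,\qquad \Delta:=\frac{\sigma^2}{\mu^2}=\frac{d+\gamma}{p}.$$
The first measures the correlation between two reads of one source. The second measures how fast they drift out of alignment.

### C. Optimal Clustering Rules

Let $P_k$ be the joint law of $k$ reads of one source. Let $Q_k=P_1^{\otimes k}$ and $L_k=P_k/Q_k$. A partition with $r$ blocks has prior probability $m(m-1)\cdots(m-r+1)/m^n$, and its likelihood is the product of $P_{|A|}(Y_A)$ over its blocks $A$.

The maximum a posteriori rule $\mathsf C_{\rm MAP}$ minimizes $p_{\rm error}(\mathsf C)=\mathbb P[\mathsf C(Y_1^n)\ne\Pi]$. As in [1], the error exponent is
$$\phi(\beta):=\lim_{n\to\infty}-\frac1\ell\log p_{\rm error}(\mathsf C_{\rm MAP}).$$
We also use the rule $\mathsf C_{\rm link}$, which joins two reads $y,y'$ if $L_2(y,y')>m$ and outputs the connected components.

## III. Fundamental Limits of Clustering

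### A. The Error Exponent

**Proposition 1.** *Let*
$$\varepsilon:=m\sum_{y,y'}\min\{P_2(y,y'),\,mQ_2(y,y')\}.$$
*There is $c_\alpha>0$ such that for all large $n$, every source distribution, and every read channel with countably many outputs,*
$$c_\alpha\min\{1,\varepsilon\}\le p_{\rm error}(\mathsf C_{\rm MAP})\le p_{\rm error}(\mathsf C_{\rm link})\le (n/m)^2\varepsilon .$$

For $\lambda\in[0,1]$, let $B_\ell(\lambda)=\sum P_2^\lambda Q_2^{1-\lambda}$, where the sum is over the support of $P_2$. Marking in both reads the output position of a fixed source boundary can only add information. Hence $B_{a+b}\ge B_aB_b$, and
$$E(\lambda):=\lim_{\ell\to\infty}-\frac1\ell\log B_\ell(\lambda)=\inf_{\ell\ge1}-\frac1\ell\log B_\ell(\lambda)\tag{1}$$
exists. It is nonnegative and concave.

**Theorem 2.** *For every channel of Section II-B and every $\alpha$, the exponent exists and equals*
$$\phi(\beta)=\max\Big\{0,\ \max_{0\le\lambda\le1}\Big[E(\lambda)-\frac{2-\lambda}{\beta}\Big]\Big\}.$$
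*If $\beta<\beta_{\rm c}:=\inf_\lambda(2-\lambda)/E(\lambda)$, then the error probability is bounded away from zero.*

Both proofs are in Appendix A.

### B. The Exponent in Closed Form

We say that a sequence of channels is in the *weak-signal limit* if $q$ is fixed, $\gamma\le\gamma_0$, $d+\gamma>0$, and $\rho^2/(d+\gamma)\to0$. This covers $p\to0$, as well as $\theta\to0$ at any fixed indel rates that are not both zero. Let
$$\kappa:=\frac{(q-1)^2\rho^4}{48\,\Delta},$$
and let $x_{\rm c}\approx0.2781$ be the root of $(1+x)^3=27x^2$ in $(0,1)$.

**Theorem 3.** *In the weak-signal limit, $E(\lambda)/\kappa\to\lambda-\lambda^3$ uniformly on $[0,1]$. Consequently $\kappa\beta_{\rm c}\to1/x_{\rm c}$, and for fixed $x\in(0,x_{\rm c})$ and $\beta=1/(x\kappa)$,*
$$\frac{\phi(\beta)}{\kappa}\to2\Big[\Big(\frac{1+x}{3}\Big)^{3/2}-x\Big].$$

Here $n\to\infty$ first, for each channel in the sequence.

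*Discussion.* For $d=\gamma=0$, a Taylor expansion gives $E(\lambda)\sim\frac12(q-1)\theta^4\lambda(1-\lambda)$ as $\theta\to0$. Any fixed indel rate thus changes $\theta^4$ into $\theta^8$, and changes the parabola into a cubic.

Theorem 3 also shows that $\beta_{\rm c}<\infty$ for every channel with $d+\gamma>0$, because one may lower $\theta$ by adding substitutions to the reads. So logarithmic length suffices for perfect clustering at every noise level.

*Proof outline.* The ratio $L_2$ is a sum over alignments, that is, a polymer partition function. Over stretches of order $1/\kappa$ source letters it converges to the solution of the stochastic heat equation, whose fractional moments are known. This is the intermediate disorder limit of [9], except that our environment is not independent across sites.

It remains to exchange this limit with $\ell\to\infty$. One direction follows from (1). For the other we use coarse-graining and fractional moments, following the treatment of independent environments in [10], [11].

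### C. Approximate Clustering

Let $T_k(\ell)=D_{\rm KL}(P_k\|Q_k)$. Marking boundaries shows that $T_k$ is subadditive in $\ell$, so
$$R_k:=\lim_{\ell\to\infty}\frac{T_k(\ell)}{(k-1)\ell}=\inf_{\ell\ge1}\frac{T_k(\ell)}{(k-1)\ell}$$
exists for $k\ge2$. We put $R_1=0$. For reads of one source, $T_k=\sum_{j=2}^kI(Y_j;Y_1^{j-1})$, and the terms are nondecreasing in $j$. Hence $R_k$ is nondecreasing in $k$.

**Theorem 4.** *Fix a channel and $k\ge2$.*

*(a) If $\beta R_k>1$, then some clusterer outputs exactly all clusters of size at least $k$, apart from exceptions that contain $o(n)$ reads in expectation.*

*(b) If $\beta R_k<1$, then any rule that lists $O(n)$ pairs of reads lists, in expectation, only $o(n)$ pairs that lie in a common cluster of size $k$.*

Thus, for $\beta R_{k-1}<1<\beta R_k$, the largest fraction of reads that can be placed in exactly recovered non-singleton clusters tends to $\mathbb P[{\rm Poisson}(\alpha)\ge k-1]$. This is a staircase in $\beta$. The next theorem locates its steps.

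**Theorem 5.** *Let $\nu_k=\rho\min\{1,k\rho\}$. Uniformly over $k\ge2$, $p,\theta\in(0,1]$ and $\gamma\le\gamma_0$,*
$$R_k\asymp\frac{\nu_k^2}{\nu_k+\Delta}.$$

The proofs are in Appendices B and C.

*Discussion.* Without indels, $R_k\asymp\nu_k$, which is linear in $k$ until $k\approx1/\rho$. Indels do not change this order while $\Delta\le\nu_k$. For $\Delta\ge\nu_k$ and $k\le1/\rho$, we get $R_k\asymp k^2\rho^4/\Delta$. Additional reads then help twice: they average the noise, and they help to align one another.

Perfect clustering has no such gain. Since $E(\lambda)\le(1-\lambda)R_2$, it requires $\beta\ge2/R_2$ for every $\alpha$. In the regime just described, with $k$ of order $\alpha$ and $\alpha$ large, giving up one percent of the reads therefore shortens the required length by a factor of order at least $\alpha^2$.

### D. Illustrative Examples

For the deletion channel, $\rho=p$ and $\Delta=d/p$. Hence
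$$R_k\asymp p^3\min\{1,kp\}^2\quad\text{for all }k\ge 2,\ p\in(0,1],\qquad \beta_{\rm c}\sim\frac{48}{x_{\rm c}(q-1)^2p^5}\quad\text{as }p\to0,$$
where $48/x_{\rm c}\approx172.6$. For $k\ge1/p$, clustering attains the cubic order of [7], although the sources are unknown.

For fixed indel rates with $d+\gamma>0$, we get $R_k\asymp\min\{k^2\theta^8,\theta^4\}$, with constants that depend on these rates. The memoryless counterpart is $\min\{k\theta^4,\theta^2\}$.

## IV. Proof of Theorem 3

Fix $\lambda\in(0,1)$, and put
$$\ell_0=\frac1{24\kappa},\qquad N=\mu\ell_0,\qquad v=\sigma\sqrt{\ell_0},\qquad w=\sqrt2\,v .$$
In the weak-signal limit,
$$w=\frac{2(d+\gamma)}{(q-1)(1-\gamma)\rho^2}\to\infty,\qquad \frac wN=(q-1)\rho^2\to0 .$$
We first show that $\ell_0E(\lambda)\to E_*:=(\lambda-\lambda^3)/24$. Estimates for the walk $M_t$ are collected in Lemma 9 of Appendix D.

### A. The Continuum Model

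Let $W$ be space-time white noise. The solution of $\partial_\tau Z=\frac12\partial_x^2Z+Z\dot W$ with $Z(0,\cdot)=\delta_0$ is
$$Z(\tau,x)=\varphi_\tau(x)+\sum_{r\ge1}\int_{0<s_1<\dots<s_r<\tau}\int_{\mathbb R^r}\varphi_{\tau-s_r}(x-x_r)\prod_{k=1}^r\varphi_{s_k-s_{k-1}}(x_k-x_{k-1})\,W(ds_k,dx_k),\tag{2}$$
where $s_0=x_0=0$. We use three published facts.

- **(F1)** The variable $Z(\tau,x)/\varphi_\tau(x)$ is nonnegative, has mean one and finite variance, and its law does not depend on $x$ [14].
- **(F2)** $\tau^{-1}\log\mathbb E[Z(\tau,0)^\lambda]\to-E_*$ as $\tau\to\infty$ [12, Theorem 1.1].
- **(F3)** The same limit holds for $\int Z(\tau,x)\,dx$, which has the law of the solution at $(\tau,0)$ with initial data $1$ [13, Corollary 1.4].

### B. An Invariance Principle

Let $Y,Y'$ be independent infinite strings of uniform letters. For a *site* $z=(i,j)$, put $\xi(z)=q\mathbb 1\{Y(i)=Y'(j)\}-1$.

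Take two independent sequences of word lengths, and define their *match set*
$$\mathcal A=\{(M_t,M'_t):K_t\ge1,\ K'_t\ge1\}.$$
It is a *chain*: its sites increase strictly in both coordinates. Given the word lengths, two reads of one source have density $\prod_{z\in\mathcal A}(1+\theta^2\xi(z))$ with respect to uniform letters.

For any random chain $\mathcal A$, let $\psi_r(z_1,\dots,z_r)=\mathbb P[z_1,\dots,z_r\in\mathcal A]$. Then
$$\mathbb E_{\mathcal A}\prod_{z\in\mathcal A}(1+\theta^2\xi(z))=1+\sum_{r\ge1}\ \sum_{z_1<\dots<z_r}\bar\psi_r(z_1,\dots,z_r)\prod_{k=1}^r\bar\xi(z_k),\tag{3}$$
where $\bar\psi_r=(\mu w/p^2)^r\psi_r$ and $\bar\xi=\xi/\sqrt{(q-1)Nw}$. The scales were chosen to make this identity hold.

The products in (3) over distinct chains are orthogonal. Indeed, $\xi$ is centered in each letter separately, so two products are uncorrelated unless they use the same positions of $Y$ and the same positions of $Y'$. These positions determine the chain.

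We map a site to $(s,x)=(i/N,(j-i)/w)$, and regard kernels as step functions on cells of size $N^{-1}\times w^{-1}$. The second moment of the $r$th term of (3) is then $\|\bar\psi_r\|_2^2$.

**Lemma 6.** *Suppose that the kernels $\bar\psi_r$ vanish outside a bounded time interval, that each converges in $L^2$ to a kernel $\Psi_r$, and that $\|\bar\psi_r\|_2^2$ has a summable bound in $r$ that is uniform along the sequence. Then (3) converges in distribution to $1+\sum_r\int\Psi_r\,dW^{\otimes r}$. The convergence is joint for finitely many such families.*

*Proof.* By orthogonality, we may keep finitely many $r$. We may also replace $\Psi_r$ by a linear combination of indicators of products $D_1\times\dots\times D_r$ of bounded rectangles with separated, increasing time ranges. Since $w/N\to0$, all tuples in such a product are eventually chains. The corresponding sum is therefore $\prod_k\Xi(D_k)$, where $\Xi(D)=\sum_{z\in D}\bar\xi(z)$.

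It remains to show that a linear combination of the $\Xi(D)$ is asymptotically Gaussian. Its variance converges to that of the same combination of the $W(D)$. Cut the time axis into $n_0$ equal pieces and discard gaps of width $O(w/N)$, so that the pieces use disjoint letters and are independent. The discarded part has variance $O(n_0w/N)$.

Each piece has degree two in the letters and variance $O(1/n_0)$. By hypercontractivity [17, Ch. 10], its fourth moment is $O(1/n_0^2)$. Lyapunov's theorem applies when $n_0\to\infty$ slowly. ∎

Let $\mathcal A_\infty$ be the match set of an infinite source, and let $\hat P_t(i)=\mathbb P[M_t=i\mid K_t\ge1]$. Define
$$h_t(i,j)=p^2\hat P_t(i)\hat P_t(j),\qquad g(z)=\sum_{t\ge1}h_t(z)=\mathbb P[z\in\mathcal A_\infty],\qquad \bar g=\frac{\mu w}{p^2}\,g .$$

**Lemma 7.** *We have $\int\bar g(s,x)\,dx=1$ and $\bar g(s,x)\le C/\sqrt s$. Moreover, $\bar g\to\varphi_s(x)$ in $L^2((0,\tau]\times\mathbb R)$ for every $\tau$.*

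*Proof.* Letter $i$ ends a word with probability $1-\gamma$. Hence $\sum_jg(i,j)=(1-\gamma)p=p^2/\mu$, which is the first claim.

Let $t_i$ be the source position that produces letter $i$. By Lemma 9(i), $g(i,j)\le Cp\,\mathbb E(1+\sigma^2t_i)^{-1/2}$. Chebyshev's inequality gives $\mathbb P[t_i\le i/(2\mu)]\le2\sigma^2/(\mu i)$. Since $\sigma^2/\mu\le C$, we obtain $g\le Cp\sqrt{\mu/(\sigma^2i)}$, which is the second claim.

Now put $y=(i-\mu t)/v$. As $t$ varies, $y$ runs over a grid of spacing $\mu/v\to0$. Restrict the sum defining $g$ to $|y|\le A$, apply Lemma 9(iii), and let $A\to\infty$. This gives
$$\liminf\bar g(s,x)\ge\sqrt2\int\varphi_s(y)\,\varphi_s(y+\sqrt2x)\,dy=\varphi_s(x).$$
Both $\bar g(s,\cdot)$ and $\varphi_s$ are probability densities, so $\int|\bar g-\varphi_s|\,dx\to0$ for each $s$. Finally, $\int(\bar g-\varphi_s)^2dx\le Cs^{-1/2}\int|\bar g-\varphi_s|\,dx$, and dominated convergence completes the proof. ∎

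Choose $\Lambda$ so large that $\int_0^\infty e^{-\Lambda s}Cs^{-1/2}ds\le1/2$. Lemma 7 then gives
$$\int_{s_1+\dots+s_r\le\tau}\prod_{k=1}^r\bar g(s_k,x_k)^2\,ds\,dx\le e^{\Lambda\tau}2^{-r}.\tag{4}$$

### C. Upper Bound on $E(\lambda)$

Fix $\tau$ and let $b=\lfloor\tau\ell_0\rfloor$. Consider read lengths $a,a'$ with $(a-\mu b)/v\to y_*$ and $(a'-\mu b)/v\to y'_*$. In this subsection, constants may depend on $\tau,y_*,y'_*$.

At source length $b$ and read lengths $a,a'$, the ratio $L_2$ has the form (3), with
$$\psi_r=\sum_{0=t_0<t_1<\dots<t_r\le b}\ \prod_{k=1}^rh_{t_k-t_{k-1}}(z_k-z_{k-1})\cdot\frac{\mathbb P[M_{b-t_r}=a-i_r]\,\mathbb P[M_{b-t_r}=a'-j_r]}{\mathbb P[M_b=a]\,\mathbb P[M_b=a']}\tag{5}$$
and $z_0=0$. The denominator is at least $c/v^2$, by Lemma 9(iii).

*Domination.* One of the $r+1$ time gaps in (5) is at least $b/(r+1)$. By Lemma 9(i), its factor is at most $Cp^2(r+1)/v^2$, or $C(r+1)/v^2$ if it is the last gap. Sum the other factors freely over their gap lengths, using
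$$p^2(1-\gamma)^2\,\mathbb P[M_t=i]\,\mathbb P[M_t=j]\le h_{t+1}(i+1,j+1)$$
for the last gap. With $z_{r+1}=(a+1,a'+1)$, we obtain
$$\psi_r\le C(r+1)\sum_{k=1}^{r+1}\ \prod_{l\in[r+1]\setminus\{k\}}g(z_l-z_{l-1}).\tag{6}$$
The $r$ increments in each product determine the chain. So (4) gives $\|\bar\psi_r\|_2^2\le C(r+1)^42^{-r}$. By (6) and Lemma 7, for fixed $r$ the functions $\bar\psi_r^2$ are uniformly integrable and tight.

*Convergence.* Fix $r$ and $0<s_1<\dots<s_r<\tau$, and put $y_k=(i_k-\mu t_k)/v$. Let $\mathfrak b_y$ be the joint density, at these times, of a Brownian bridge from $0$ to $y$ in time $\tau$. By Lemma 9(iii), the terms of $\bar\psi_r$ with $\max_k|y_k|\le A$ form a Riemann sum that converges to
$$2^{r/2}\int_{[-A,A]^r}\mathfrak b_{y_*}(\mathbf y)\,\mathfrak b_{y'_*}(\mathbf y+\sqrt2\,\mathbf x)\,d\mathbf y .$$
As $A\to\infty$, this tends to $\mathfrak b_{x_*}(\mathbf x)$, where $x_*=(y'_*-y_*)/\sqrt2$.

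The remaining terms have $L^1(d\mathbf x)$ norm $O(A^{-2})$. To see this, note that each term of (5) is a product of one conditional probability for each read. Summing the second over $j_1,\dots,j_r$ gives at most $Cp^r$, by Lemma 9(i). Summing the first over the remaining $(t_k)$ gives at most
$$\mathbb P\Big[\max_{t\le b}|M_t-\mu t|>Av\ \Big|\ M_b=a\Big].$$
Under this conditioning, each half of the walk has a bounded density with respect to its unconditioned law. Kolmogorov's inequality therefore bounds the probability by $C/A^2$.

Thus $\bar\psi_r\to\mathfrak b_{x_*}$ locally in measure, and hence in $L^2$ by Vitali's theorem. By Lemma 6 and (2), $L_2$ converges in distribution to $Z(\tau,x_*)/\varphi_\tau(x_*)$.

The read lengths have the same law under $P_2$ and $Q_2$, and their normalized deviations are tight. So (F1) and Fatou's lemma give
$$\liminf B_b(\lambda)\ge\mathbb E\big[(Z(\tau,0)/\varphi_\tau(0))^\lambda\big].$$
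By (1), $\ell_0E(\lambda)\le-(\ell_0/b)\log B_b(\lambda)$. Letting $\tau\to\infty$ and using (F2), we conclude that $\limsup\ell_0E(\lambda)\le E_*$.

### D. Lower Bound on $E(\lambda)$

Fix $\tau\ge1$, let $b=\lfloor(\tau+2)\ell_0\rfloor$, and take $\ell=Jb$. Pad both reads with infinitely many uniform letters. By data processing, $B_\ell(\lambda)\le\mathbb E[L^\lambda]$, where $L$ is (3) for the unconditioned match set up to time $\ell$.

*A block statistic.* For a site $z_0$, let $U(z_0)$ be (3) for the chain $(z_0+\mathcal A_\infty)\cap\mathcal W$, where $\mathcal W=(N,(\tau+1)N]^2$. This is the density of the letters in the window $\mathcal W$ when the two reads start at $z_0$. Put
$$U^*=U(-\lfloor N\rfloor,-\lfloor N\rfloor),\qquad f=U^*+\epsilon\quad(\epsilon>0).$$
The kernels of $U(z_0)$ are $\prod_kg(z_k-z_{k-1})$, restricted to $\mathcal W$. So Lemma 7 and (4) verify the conditions of Lemma 6.

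Let $\bar w=\lceil w\rceil$ and $z_0\in[0,\bar w)^2$. Along any subsequence on which $(j_0-i_0)/w\to x_0\in[-1,1]$, the pair $(U(z_0),U^*)$ converges in distribution to
$$\Big(\int\varphi_1(x-x_0)V(x)\,dx,\ \ V^*:=\int\varphi_2(x)V(x)\,dx\Big).$$
Here $V(x)$ is the total mass at time $\tau+1$ of the solution started from $\delta_x$ at time $1$. We have $\varphi_1(x-x_0)\le3\varphi_2(x)$, and all these variables are bounded in $L^2$. Therefore
$$\limsup\max_{z_0}\mathbb E[U(z_0)f^{\lambda-1}]\le3\,\mathbb E(V^*+\epsilon)^\lambda,\qquad \lim\mathbb E f^\lambda=\mathbb E(V^*+\epsilon)^\lambda.\tag{7}$$

To estimate the right sides, let $\tilde Z=\int Z(2,x)V(x)\,dx$, with $Z(2,\cdot)$ independent of $V$. It has the law of $\int Z(\tau+2,x)\,dx$. By (F1) and Minkowski's inequality,
$$\mathbb E[\tilde Z\mid V]=V^*,\qquad \mathbb E[\tilde Z^2\mid V]\le C(V^*)^2 .$$
The Paley–Zygmund inequality gives $\mathbb P[\tilde Z\ge V^*/2\mid V]\ge c$. So (F3) yields
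$$\mathbb E(V^*)^\lambda\le C\,\mathbb E\tilde Z^\lambda=e^{-E_*\tau+o(\tau)}.\tag{8}$$

*Coarse-graining.* Let $\Gamma_k$ be $(M_{kb},M'_{kb})$, rounded down to $(\bar w\mathbb Z)^2$. Write $L=\sum_{\mathbf u}L_{\mathbf u}$, where $L_{\mathbf u}$ collects the alignments with $(\Gamma_1,\dots,\Gamma_J)=\mathbf u$. Put $u_0=0$.

Call block $k$ *regular* if $\|u_k-u_{k-1}-(\mu b,\mu b)\|_\infty\le A\bar w$, where the constant $A$ is chosen below. For a regular block, let $f_k$ be the statistic $f$ evaluated on the window $u_{k-1}+\mathcal W$. For any other block, let $f_k=1$. Put $F_{\mathbf u}=\prod_kf_k$.

Because $w/N\to0$, the window of a regular block uses only letters produced by that block, for every alignment with $\Gamma=\mathbf u$. In particular, distinct windows use disjoint letters. Subadditivity of $x\mapsto x^\lambda$ and Hölder's inequality give
$$\mathbb E L^\lambda\le\sum_{\mathbf u}\big(\mathbb E[L_{\mathbf u}F_{\mathbf u}^{\lambda-1}]\big)^\lambda\big(\mathbb E F_{\mathbf u}^\lambda\big)^{1-\lambda}.$$

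The last expectation factorizes over the blocks. The first is the expectation of $\mathbb 1\{\Gamma=\mathbf u\}F_{\mathbf u}^{\lambda-1}$ for two reads of one source, and we bound it by conditioning on the blocks in order.

- A regular block contributes at most $\max_{z_0}\mathbb E[U(z_0)f^{\lambda-1}]$. This follows by dropping its indicator and continuing the source indefinitely.
- Any other block has an increment at distance $x\bar w$ from $(\mu b,\mu b)$, for some $x>A$. It contributes at most $Ce^{C\tau-x}$, by Lemma 9(ii) with $\eta=\pm1/\bar w$.

These bounds depend only on the increment $u_k-u_{k-1}$, so the sum over $\mathbf u$ factorizes too. There are at most $(2A+1)^2$ regular increments, and $O(x)$ increments at distance between $x\bar w$ and $(x+1)\bar w$. Choose $A=C_\lambda\tau$ so large that the irregular increments contribute at most $e^{-\tau}$ in total. Then $B_{Jb}(\lambda)\le S^J$ for every $J$, where
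$$S=(2A+1)^2\Big(\max_{z_0}\mathbb E[U(z_0)f^{\lambda-1}]\Big)^\lambda(\mathbb Ef^\lambda)^{1-\lambda}+e^{-\tau}.$$
Hence $E(\lambda)\ge-b^{-1}\log S$. Take the weak-signal limit using (7), let $\epsilon\to0$, and apply (8). This gives
$$\liminf\ell_0E(\lambda)\ge-\frac1{\tau+2}\log\big(e^{-E_*\tau+o(\tau)}+e^{-\tau}\big),$$
and the right side tends to $E_*$ as $\tau\to\infty$.

### E. Completion of the Proof

We have shown that $E(\lambda)/\kappa\to\lambda-\lambda^3$ on $(0,1)$. The functions $E/\kappa$ are concave and nonnegative, and the limit vanishes at both endpoints. The convergence is therefore uniform on $[0,1]$.

For $\beta=1/(x\kappa)$, the inner maximum in Theorem 2, divided by $\kappa$, tends to $\max_\lambda[\lambda-\lambda^3-(2-\lambda)x]$. For $x\le2$, this is attained at $\lambda=\sqrt{(1+x)/3}$ and equals $2[((1+x)/3)^{3/2}-x]$. It decreases in $x$ and changes sign at $x_{\rm c}$. ∎

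## V. Conclusion and Future Research

For a linear number of uniform source sequences and random synchronization errors, we found the error exponent of perfect clustering and the thresholds of approximate clustering. Perfect clustering is decided by pairs of reads. Approximate clustering benefits from whole clusters, and quadratically so when misalignment dominates.

The evaluation of these quantities remains incomplete in two respects. Outside the weak-signal limit, our formula for the exponent is multi-letter, and Theorem 5 determines $R_k$ only up to constant factors. It would be interesting to find the limit of $R_k\Delta/\rho^4$ for $k\ge3$, which appears to involve several interacting polymers. Another question is algorithmic. Our rule for Theorem 4(a) examines all $k$-sets of reads, and we do not know whether its threshold can be reached in nearly quadratic time.

## Appendix A. Proofs of Proposition 1 and Theorem 2

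*Proof of Proposition 1.* Write $\varepsilon=\varepsilon_1+\varepsilon_2$, where $\varepsilon_1=mP_2[L_2\le m]$ and $\varepsilon_2=m^2Q_2[L_2>m]$. Two given reads share a source with probability $1/m$. So $\mathsf C_{\rm link}$ misjudges a given pair with probability at most $\varepsilon/m^2$, and a union bound gives the upper bound.

For the lower bound, let $\mathcal E_\eta$ be the event that some partition other than $\Pi$ has at least $\eta$ times the posterior probability of $\Pi$. If $\mathcal E_\eta$ occurs and $\mathsf C_{\rm MAP}$ is correct, then the largest posterior probability is at most $1/\eta$ times its complement. Hence
$$\mathbb P[\mathcal E_\eta]\le(1+1/\eta)\,p_{\rm error}(\mathsf C_{\rm MAP}).$$

There is $\eta=\eta(\alpha)\in(0,1)$ such that, with probability tending to one, the numbers of sources sampled exactly $0$, $1$ and $2$ times are all at least $\eta m$. Condition on such indices $S_1^n$.

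Splitting a cluster of size two multiplies the posterior by at least $\eta m/L_2$. These clusters are independent, so
$$\mathbb P[\mathcal E_\eta\mid S_1^n]\ge1-(1-\varepsilon_1/m)^{\eta m}\ge1-e^{-\eta\varepsilon_1}.$$

Merging two singletons multiplies the posterior by at least $L_2/m$. Let $G$ count the pairs of singletons with $L_2>m$, so that $\mathbb EG\ge\eta^2\varepsilon_2/4$ for large $n$. For every $y$ we have $\sum_{y'}P_1(y')L_2(y,y')=1$, and hence $P_1[L_2(y,\cdot)>m]\le1/m$. There are at most $m$ singletons, so overlapping pairs contribute at most $2\mathbb EG$ to the second moment. Thus $\mathbb EG^2\le3\mathbb EG+(\mathbb EG)^2$, and
$$\mathbb P[\mathcal E_\eta\mid S_1^n]\ge\mathbb P[G>0]\ge\frac{\mathbb EG}{3+\mathbb EG}.$$
One of $\varepsilon_1,\varepsilon_2$ is at least $\varepsilon/2$, which completes the proof. ∎

*Proof of Theorem 2.* By Proposition 1, it suffices to show that $-\ell^{-1}\log\varepsilon\to\max_\lambda[E(\lambda)-(2-\lambda)/\beta]$. One direction follows from $\varepsilon\le m^{2-\lambda}B_\ell(\lambda)$.

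For the other, mark the output positions of every $b$th source boundary in both reads. This can only decrease $\sum\min\{P_2,mQ_2\}$. The marked observation consists of $J=\lfloor\ell/b\rfloor$ i.i.d. blocks and a remainder, which costs at most a constant factor. For i.i.d. blocks with laws $P,Q$, Cramér's theorem [16] gives the weighted Chernoff formula
$$\lim_{J\to\infty}\frac1J\log\sum\min\{P^{\otimes J},e^{\eta J}Q^{\otimes J}\}=\min_{0\le\lambda\le1}[\log B_b(\lambda)+(1-\lambda)\eta].$$
Take $\eta=b/\beta$ and write $E_b=-b^{-1}\log B_b$. Then
$$\limsup-\frac1\ell\log\varepsilon\le\max_\lambda\Big[E_b(\lambda)-\frac{2-\lambda}\beta\Big].$$
Along $b=2^j$, the continuous functions $E_b$ decrease to $E$ on the compact interval $[0,1]$. Their maxima above therefore converge to the maximum for $E$. ∎

## Appendix B. Proof of Theorem 4

We use a first-moment bound for (a) and auxiliary shared labels for (b), as in [5]. Lemma 10 takes the place of the product structure assumed there.

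Call a $k$-set of reads *typical* if, for $2\le j\le k$, each of its $j$-subsets satisfies
$$|\log L_j-(j-1)R_j\ell|\le\epsilon_\ell\ell .$$
By Lemma 10, we may let $\epsilon_\ell\to0$ so slowly that $k$ reads of one source are typical with probability $1-o(1)$.

Suppose that a $k$-set meets $r$ clusters, in parts of sizes $k_1,\dots,k_r$. Its law has density $\prod_iL_{k_i}/L_k$ with respect to $P_k$ on the typical set. Since $R_{k_i}\le R_k$ and $\sum_i(k_i-1)=k-r$, it is typical with probability at most
$$\exp\Big\{\ell\Big[\sum_i(k_i-1)R_{k_i}-(k-1)R_k\Big]+o(\ell)\Big\}\le n^{-(r-1)\beta R_k+o(1)}.\tag{9}$$

*Part (a).* Output the connected components of the hypergraph of typical $k$-sets. The expected number of $k$-sets that meet $r$ clusters is $O(n^r)$. By (9), an expected $o(n)$ typical sets meet more than one cluster. Also, an expected $o(n)$ $k$-subsets of clusters are atypical.

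Each of these bad sets touches at most $k$ clusters, and every untouched cluster of size at least $k$ is a component. Cluster sizes have bounded second moment. By Cauchy–Schwarz, the touched clusters contain $o(n)$ reads in expectation.

*Part (b).* First we reduce to matchings. Delete from the list the pairs that contain a read of degree above $D$. This loses $O(kn/D)$ of the pairs to be counted, and the rest splits into at most $2D$ matchings. Since $D$ is arbitrary, we may assume that the list is a matching.

Reveal all clusters whose size is not $k$. With probability tending to one, $N=\Theta(n)$ clusters remain. Their partition, again denoted $\Pi$, is uniform among the partitions of $kN$ reads into $k$-sets. Hence $H(\Pi)=(k-1)N\log n-O(N)$.

Give each remaining cluster an independent uniform color from a set of size $\Lambda=\lceil n^{1-\beta R_k}\rceil$. Let $V$ be the vector of the colors of the reads. By (9), the expected number of typical monochromatic $k$-sets is at most
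$$\sum_{r=1}^kO(n^r)\,\Lambda^{-(r-1)}n^{-(r-1)\beta R_k+o(1)}=n^{1+o(1)}.$$

For a $k$-set $A$, let $\omega(A)=n^{-k}+\mathbb 1\{A\text{ is typical and monochromatic}\}$. The numbers $N!\prod_{A\in\pi}\omega(A)/(\sum_A\omega(A))^N$ sum to at most one over partitions $\pi$. The cross-entropy bound and Jensen's inequality give
$$H(\Pi\mid Y,V)\le N\log\mathbb E\sum_A\omega(A)-\log N!+o(1)\,kN\log n=o(N\log n).$$

Let $\mathsf P$ be the law of $(Y,V)$. Let $\mathsf Q$ be the law under which all reads and all their colors are independent, with the same marginals. Then
$$D_{\rm KL}(\mathsf P\|\mathsf Q)=N[T_k(\ell)+(k-1)\log\Lambda]-I(\Pi;Y,V)=o(N\log n),$$
because both terms equal $(k-1)N\log n+o(N\log n)$.

Finally, let $G$ count the monochromatic pairs in the matching, which was chosen without seeing $V$. Under $\mathsf Q$, we have $\mathbb E\Lambda^G\le2^{kN}$. The Donsker–Varadhan inequality gives
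$$\mathbb E_{\mathsf P}[G]\log\Lambda\le D_{\rm KL}(\mathsf P\|\mathsf Q)+kN\log2 ,$$
so $\mathbb E_{\mathsf P}[G]=o(n)$. Every pair within a cluster is monochromatic, and the claim follows. ∎

## Appendix C. Proof of Theorem 5

Write $\nu=\nu_k$, $f=\nu^2/(\nu+\Delta)\le1$ and $a_t=(1+\sigma^2t)^{-1/2}$. Here $Y_1,\dots,Y_k$ are reads of one source. The upper bound extends the collision second moment of [6], [7] to several reads. The lower bound uses block sums, as do [4], [6], together with Lemma 8 below.

*Upper bound.* We show that for a small constant $c\le1$,
$$T_k(u)\le C(k-1),\qquad\text{where }u=\max\{1,\lfloor c/f\rfloor\}.\tag{10}$$
Since $u\ge c/(2f)$, this gives $R_k\le Cf$. If $u=1$, then (10) follows from $I(Y_j;Y_1^{j-1})\le\log q$. So assume that $u\le c/f$.

Let $U(t)$ record, for each of the first $k-1$ reads, the last letter of its $t$th word, or that this word is empty. Given $U$, these reads are independent of the source. Hence $T_k(u)\le(k-1)I(Y_k;U)$.

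Put $\zeta_t(y)=q\,\mathbb P[X(t)=y\mid U(t)]-1$ and $\omega=q^{-1}\sum_y\mathbb E\zeta_t(y)^2$. Clearly $\omega\le q-1$. Pinsker's inequality and the conditional independence of the reads give
$$\omega\le2q\,I(X(t);U(t))\le2q(k-1)p(q-1)\theta^2 .$$
Therefore $p\theta^2\omega\le C\nu$.

Let $\mathcal M=\{(t,M_t):t\le u,\ K_t\ge1\}$. Given $U$ and the length $M_u=a$, the read $Y_k$ has density
$$\mathbb E\Big[\prod_{(t,j)\in\mathcal M}(1+\theta\zeta_t(y_j))\ \Big|\ M_u=a\Big]$$
with respect to the uniform law on $[q]^a$. The variable $\zeta_t(y)$ is centered in $U(t)$ and in $y$ separately, so the orthogonality argument after (3) applies. The second moment of the density is thus
$$z_a=\mathbb E\big[(1+\theta^2\omega)^{|\mathcal M\cap\mathcal M'|}\ \big|\ M_u=M'_u=a\big],$$
where primes denote an independent copy. Two applications of Jensen's inequality give
$$I(Y_k;U)\le\sum_a\mathbb P[M_u=a]\log z_a\le H(M_u)+\log\mathbb E\big[(1+\theta^2\omega)^{|\mathcal M\cap\mathcal M'|}\mathbb 1\{M_u=M_u'\}\big].\tag{11}$$

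Expand the power over $r$-subsets of $\mathcal M\cap\mathcal M'$. By Lemma 9(i), a common point $t$ steps after the previous one has probability at most $Cp^2a_t$. Agreement after a final gap $t$ has probability at most $Ca_t$. The longest of the $r+1$ gaps has $a_t\le\sqrt{r+1}\,a_u$. So the last expectation in (11) is at most
$$Ca_u\sum_{r\ge0}(r+1)^{3/2}\Big(Cp\nu\sum_{t=0}^ua_t\Big)^r .$$
The bracket is at most $C\nu\min\{u,\sqrt{u/\Delta}\}$. This is at most $1/2$ when $u\le c(1/\nu+\Delta/\nu^2)=c/f$ and $c$ is small. Since $H(M_u)\le C-\log a_u$, (11) is bounded by a constant. This proves (10).

*Lower bound.* The next lemma transfers a bound at one length to the limit. Its penalty is a difference of entropies, so it depends on $\ell/u$ rather than on $\ell$.

**Lemma 8.** *For $1\le u<\ell$,*
$$(k-1)R_k\ge\frac{T_k(\ell)-T_k(u)-k[H(M_\ell)-H(M_u)]}{\ell-u}.$$

*Proof.* Let $h(\ell)=H(Y_1^k)$ at source length $\ell$. A single read is uniform given its length, so
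$$T_k(\ell)=kH(M_\ell)+k\mu\ell\log q-h(\ell).$$
Let $A_1,A_2,A_3$ be the $k$-tuples of outputs of consecutive source segments of lengths $l_1,l_2,l_3$, and let juxtaposition denote concatenation within each read. These tuples are independent, so
$$\begin{aligned}h(l_1+l_2)+h(l_3)-h(l_1+l_2+l_3)&=H(A_3\mid A_1A_2A_3)\\&\ge H(A_3\mid A_1,A_2A_3)=h(l_2)+h(l_3)-h(l_2+l_3).\end{aligned}$$
Thus $h$ is concave, and $[h(\ell)-h(u)]/(\ell-u)$ is at least $\lim_{l\to\infty}h(l)/l=k\mu\log q-(k-1)R_k$. ∎

Take $\ell=\lceil A/f\rceil$ for a large constant $A$, and let $w=\max\{1,\lceil4\sigma\sqrt\ell\rceil\}$. Divide the read positions into windows of length $w$, with a uniformly random offset that is common to all reads.

Choose two disjoint groups of $k'=\lfloor k/2\rfloor$ reads, and let $\chi(y)=\mathbb 1\{y=1\}-\mathbb 1\{y=2\}$. For window $b$, let $F_b$ be $w^{-1/2}$ times the sum of $\chi$ over the letters of the first group in that window. Define $F'_b$ likewise for the second group, and put $F=\sum_bF_bF'_b$.

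Under $P_k$, only letters that end the words of the same source position are correlated, with $\mathbb E\chi\chi'=2\theta^2/q$. Given that both words are nonempty, the squared difference of their positions has mean at most
$$2\sigma^2(\ell-1)+\frac{2\gamma}{(1-\gamma)^2}\le4\sigma^2\ell ,$$
because $\ell\ge1/\nu\ge1/p$. So the two letters share a window with probability at least $1/2$, and
$$\mathbb E_{P_k}F\ge\frac{k'^2\rho\mu\ell}{qw}.$$

Under $Q_k$, condition on the offset and the lengths. Let $n_b\le k'w$ be the number of letters that enter $F_b$. Hoeffding's lemma shows that, for $\eta^2k'^2\le1/2$,
$$\mathbb Ee^{\eta F_bF'_b}\le\mathbb Ee^{\eta^2k'F_b^2/2}\le(1-\eta^2k'n_b/w)^{-1/2}\le e^{\eta^2k'n_b/w}.$$
The windows are independent, and $\mathbb E\sum_bn_b=k'\mu\ell$. The lengths have the same law under $P_k$ and $Q_k$, so we may apply the Donsker–Varadhan inequality conditionally and then average. With $\eta=\min\{\rho,1/k\}/(2q)$, this gives
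$$T_k(\ell)\ge\frac{k'^2\mu\ell}{w}\Big(\frac{\eta\rho}q-\eta^2\Big)\ge ck\,\frac{\nu\mu\ell}{w}\ge ck\min\Big\{\nu\mu\ell,\ \nu\sqrt{\ell/\Delta}\Big\}\ge ck\sqrt A .$$
The last step uses $\ell\ge A(1/\nu+\Delta/\nu^2)$ and $\mu(1+\Delta)\ge1$.

Take $u$ as in (10). Then $\ell/u\le CA$, so Lemma 9(i) gives $H(M_\ell)-H(M_u)\le\frac12\log A+C$. The numerator in Lemma 8 is therefore at least $k(c\sqrt A-\frac12\log A-C)$. This exceeds $k$ for a large enough constant $A$. Hence $R_k\ge1/\ell\ge cf$. ∎

## Appendix D. Useful Lemmas

**Lemma 9.** *Let $a_t=(1+\sigma^2t)^{-1/2}$. The following hold uniformly over channels with $\gamma\le\gamma_0$.*

*(i) $\max_i\mathbb P[M_t=i]\le Ca_t$ and $|H(M_t)+\log a_t|\le C$.*

*(ii) $\mathbb Ee^{\eta(M_t-\mu t)}\le e^{C\sigma^2t\eta^2}$ for $|\eta|\le c$.*

*(iii) $\sup_i\big|\sigma\sqrt t\,\mathbb P[M_t=i]-\varphi_1\big((i-\mu t)/(\sigma\sqrt t)\big)\big|\to0$ as $\sigma^2t\to\infty$.*

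*The first bound in (i), and (iii), also hold conditionally on $K_t\ge1$.*

*Proof.* Let $D=K_1-K_2$. Given $D\ne0$, the variable $|D|$ is geometric on $\{1,2,\dots\}$ with ratio $\gamma$. Since $\mathbb ED^2=2\sigma^2$, it follows that $\mathbb P[D\ne0]\asymp\sigma^2$. Consequently,
$$\mathbb P[|D|=1]\ge c\sigma^2,\qquad \mathbb E|D|^3\le C\sigma^2,\qquad \mathbb Ee^{\eta D}\le1+C\sigma^2\eta^2\quad(|\eta|\le c).$$
The third bound and Jensen's inequality give (ii).

The first bound shows that the characteristic function of $K_1$ has modulus at most $e^{-c\sigma^2y^2}$ for $|y|\le\pi$. Fourier inversion gives the first claim of (i), and hence the lower bound on the entropy. The upper bound is the standard inequality $H(M_t)\le\frac12\log(2\pi e(\sigma^2t+\frac1{12}))$.

The second bound gives Lyapunov's condition. Fourier inversion and dominated convergence then give (iii).

Conditioning on $K_t\ge1$ replaces the last summand by a geometric variable with uniformly bounded mean. This affects neither claim, since $\sigma^2\le C$. ∎

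**Lemma 10.** *For a fixed channel and $k\ge2$, $\ell^{-1}\log L_k\to(k-1)R_k$ in probability under $P_k$.*

*Proof.* Mark every $b$th source boundary in all $k$ reads, and let $L_k^{(b)}$ be the likelihood ratio of the marked reads. Its logarithm is a sum of i.i.d. integrable block terms and one remainder term. So $\ell^{-1}\log L_k^{(b)}\to T_k(b)/b$ in $L^1$.

A change of measure gives $\mathbb E[L_k/L_k^{(b)}]\le1$, and hence $\mathbb E(\log L_k-\log L_k^{(b)})^+\le1$. Therefore
$$\limsup_{\ell\to\infty}\mathbb E\big(\ell^{-1}\log L_k-(k-1)R_k\big)^+\le T_k(b)/b-(k-1)R_k .$$
The right side tends to zero as $b\to\infty$. The mean of $\ell^{-1}\log L_k$ tends to $(k-1)R_k$, so the expectation of the negative part vanishes as well. ∎

## References

[1] Y. Chachamovitz and N. Weinberger, "Error exponent bounds for optimal short-read clustering," arXiv:2606.21218, 2026.

[2] I. Shomorony and R. Heckel, "Information-theoretic foundations of DNA data storage," *Found. Trends Commun. Inf. Theory*, vol. 19, 2022.

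[3] C. Rashtchian et al., "Clustering billions of reads for DNA data storage," *Proc. NeurIPS*, 2017.

[4] F. Ban, X. Chen, R. A. Servedio, and S. Sinha, "Efficient average-case population recovery in the presence of insertions and deletions," arXiv:1907.05964, 2019.

[5] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892, 2026.

[6] R. Jeong and F. Pernice, "The random subsequence model and uniform codes for the deletion channel," arXiv:2604.07234, 2026.

[7] "Cubic information rates for i.i.d. inputs at high deletion probabilities," arXiv:2612.17815, 2026.

[8] T. Hwa and M. Lässig, "Similarity detection and localization," *Phys. Rev. Lett.*, vol. 76, 1996.

[9] T. Alberts, K. Khanin, and J. Quastel, "The intermediate disorder regime for directed polymers in dimension 1+1," *Ann. Probab.*, vol. 42, 2014.

[10] H. Lacoin, "New bounds for the free energy of directed polymers in dimension 1+1 and 1+2," *Commun. Math. Phys.*, vol. 294, 2010.

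[11] M. Nakashima, "Free energy of directed polymers in random environment in 1+1-dimension at high temperature," *Electron. J. Probab.*, vol. 24, 2019.

[12] S. Das and L.-C. Tsai, "Fractional moments of the stochastic heat equation," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 57, 2021.

[13] P. Ghosal and Y. Lin, "Lyapunov exponents of the SHE for general initial data," arXiv:2007.06505, 2020.

[14] G. Amir, I. Corwin, and J. Quastel, "Probability distribution of the free energy of the continuum directed random polymer in 1+1 dimensions," *Commun. Pure Appl. Math.*, vol. 64, 2011.

[15] M. C. Davey and D. J. C. MacKay, "Reliable communication over channels with insertions, deletions, and substitutions," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
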